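# The Complexity of Lexicographic Rate Control with Discrete Quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of assigning one of $M$ quantizers to each of $N$ pictures so that quality is lexicographically optimal and a decoder buffer of $B$ bits is respected. Hoang, Linzer, and Vitter solve the constant-bit-rate (CBR) case in $O(M^2BN)$ time. We show how far the dependence on $B$ can be reduced.

1. If stuffing is allowed and the bit-production tables are convex, CBR allocation takes $O(MN^4)$ operations, whatever the buffer size.
2. If the tables are only decreasing, CBR allocation is NP-hard. As the constant $M$ grows, the factor $BN$ is essentially optimal, unless satisfiability of CNF formulas of unrestricted width can be decided exponentially faster than by exhaustive search.
3. Variable-bit-rate (VBR) allocation under a bit budget is NP-hard even for the hyperbolic model. For convex tables and fixed $M\ge4$, the best exponent of $N$ is at most $M+4$ and, under the same hypothesis on satisfiability, at least $M-2$.

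**Keywords:** bit allocation, rate control, lexicographic minimax, discrete quantizers, lower bounds, dynamic programming

## 1 Introduction

A video encoder must divide a limited supply of bits among pictures of unequal difficulty. In the framework of Hoang, Linzer, and Vitter [1], the best division makes the coarsest quantizer as fine as possible, then the second coarsest, and so on. When quantizers vary continuously, the optimum is characterized by switching conditions. For the hyperbolic model it can be computed in $O(N^2)$ time, for both CBR and VBR operation.

An actual encoder has finitely many quantizers. For this case, Section 7.3 of [1] gives a CBR algorithm that keeps one state for each buffer fullness and takes $O(M^2BN)$ time. This is exponential in the number of digits of $B$.

Such a dependence is expected when total distortion is minimized, since that problem contains Knapsack. For the lexicographic criterion it is less clear. With a bit budget and no buffer, the fewest bits attainable with a given multiset of quantizers is the value of an assignment problem, and the best multiset can then be found one quantizer at a time.

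In this paper, we show that with a buffer the answer depends upon two things that do not affect tractability in the continuous theory: whether the tables are convex, and whether the operation is CBR or VBR. In the summary below, $U$ is the largest of $B$ and the table entries. The *span* of a table measures how far a failure of convexity extends.

| Problem | Upper bound | Hardness | Time excluded under the CNF hypothesis |
|---|---|---|---|
| CBR with stuffing, convex tables | $O(MN^4)$ | | |
| CBR with stuffing, fixed span $d$ | $O(MN^{2d+2})$ | W[2]-hard in $d$ | $N^{d-2-\varepsilon}$, for $d\ge4$ |
| CBR, decreasing tables | $O(M^2BN)$ [1] | NP-hard; W[2]-hard in $M$ | $(BN)^{1-\varepsilon}$, for $M$ large in terms of $\varepsilon$ |
| VBR, convex tables | $O(M(N+1)^{M+4})$ and $O(M^2N^6U)$ | NP-hard; W[2]-hard in $M$ | $N^{M-2-\varepsilon}$, for $M\ge4$; and $(MN)^{O(1)}U^{1-\varepsilon}$ |

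The VBR lower bounds hold for the hyperbolic model $\alpha/q+\beta$ with $q\in\{1,\dots,M\}$. All of the results concern exact optimization in the worst case.

In Section 3, we define the discrete framework and the CNF hypothesis. In Section 4, we give the CBR algorithm and then show what happens when its convexity assumption is dropped. In Section 5, we treat VBR operation. In Section 6, we apply the CBR algorithm to a scheduling problem.

## 2 Previous Work

In [2], buffer-constrained allocation with discrete quantizers is solved for total distortion by a trellis over buffer states. The discrete algorithm of [1] is a lexicographic version of that trellis. In [3], algorithms for the minimax criterion are reviewed. We know of no earlier strongly polynomial algorithm for the discrete lexicographic problem with unrestricted $M$, and of no earlier lower bound that applies when stuffing is allowed.

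The continuous problem is a form of resource allocation with nested constraints, for which fast algorithms are now available [4, 5]. Their integer versions let each variable take every integer value in an interval. They do not apply when a picture has only $M$ possible sizes.

The closest discrete problem is that of minimizing the number of tardy jobs on one machine. It is solved in [6], and with similarly ordered release and due dates in [7]. Weighted jobs of equal length are treated in [8]. In [9], $n$ jobs with $m$ distinct weights are scheduled in $O(n^{m+1})$ time. In [10], that problem is shown to be W[1]-hard in $m$. Treating one magnitude at a time, as our algorithm does, is familiar from knapsack problems with divisible coefficients [11]. Our states $\mathrm{Top}^t$ and $\mathrm{Bot}^t$ are discrete counterparts of those in [1].

In [12], satisfiability of bounded-width formulas is reduced to Subset Sum, with consistency enforced by average-free sets in the manner of Behrend [13]. Lemma 3.1 adapts that idea. Our contribution to the lower bounds lies in the buffer constructions of Sections 4.3 and 5.1.

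## 3 Discrete Lexicographic Framework

### 3.1 Bit-Production Tables

The quantizers have indices $1,\dots,M$, from finest to coarsest, and we write $m=M-1$. Picture $t$ has a table of integer sizes $f_t(1)>\dots>f_t(M)\ge0$. Its *gains* are
$$\delta_{t,\ell}=f_t(\ell)-f_t(\ell+1),\qquad 1\le\ell\le m .$$
An *ascent* is an $\ell$ with $\delta_{t,\ell}<\delta_{t,\ell+1}$. A table without ascents is *convex*.

**Definition 3.1** A table has *span* at most $d$ if $\{1,\dots,m\}$ can be divided into intervals of length at most $d$, called *runs*, so that every gain in a run is at least every gain in each later run. The *height* of a run is its largest element.

Different pictures may have different runs. The convex tables are those of span 1. The hyperbolic model is convex on the scale $1,\dots,M$ and has span 6 on the nonlinear quantizer scale of MPEG-2.

### 3.2 Buffer Constraints

Let $s_t$ be the size chosen for picture $t$, and let $r_t\le B$ be the number of bits that can arrive while it is displayed. Let $y_t$ be the fullness just before picture $t+1$ is removed. Given $y_0\le B$, we require
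$$s_t\le y_{t-1},\qquad y_t=\min\{B,\;y_{t-1}-s_t+r_t\}.\tag{1}$$

In *VBR operation*, $y_0=B$. An allocation is *legal* if it satisfies (1) and $\sum_t s_t\le B_{\rm tgt}$.

In *CBR operation with stuffing*, the encoder may pad a picture, as MPEG permits. It is best to pad only enough to avoid overflow, which again gives (1). The target $B_{\rm tgt}$ includes the padding, so it merely prescribes the fullness left after picture $N$ is removed. We add that amount to every entry of $f_N$. An allocation is then legal exactly when it satisfies (1). The trellis of [1] handles this model within the same time bound, by truncating the states that it would have discarded for overflow.

In *CBR operation without stuffing*, the minimum in (1) may never truncate and the target must be met exactly. Legality alone then contains Subset Sum, even for $M=2$. Our CBR algorithm therefore assumes stuffing. Our CBR lower bounds hold with or without it.

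### 3.3 Lexicographic Optimality

Let $u(q)\in\{0,1\}^m$ have ones in coordinates $1,\dots,q-1$. The *cost* of an allocation $q_1,\dots,q_N$ is $\sum_t u(q_t)$. Its coordinate $\ell$ counts the pictures whose index exceeds $\ell$.

Unless stated otherwise, **we compare vectors at the highest coordinate in which they differ**. This order is preserved by addition. On costs it is the order of [1], so a legal allocation is lexicographically optimal exactly when its cost is least. The associated decision problem asks for a legal allocation of cost at most a given $C^*$.

### 3.4 A Source of Hardness

The *CNF hypothesis* states that for no $\varepsilon>0$ can satisfiability of CNF formulas $\varphi$ with $v$ variables and unrestricted clause width be decided in time $2^{(1-\varepsilon)v}|\varphi|^{O(1)}$. Refutations of the Exponential Time Hypothesis and of its strong, bounded-width form were announced in 2026, and we use neither hypothesis. The CNF hypothesis is listed in [15] among those not known to be ruled out. Our NP-hardness and W[2]-hardness results do not depend on it.

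**Definition 3.2** An instance of *Choice Sum* consists of classes $Z_1,\dots,Z_n$ of vectors in $\mathbb Z_{\ge0}^k$ and a target $z^*$. It asks whether one vector can be chosen from each class so that the sum is $z^*$.

We may assume that no vector exceeds $z^*$ in any coordinate and that no class is empty. We put
$$p=\|z^*\|_1+2,\qquad \Lambda=p\sum_i(|Z_i|+1).$$
Thus $\Lambda$ measures the instance with its numbers written in unary.

**Lemma 3.1**

1. *Choice Sum with unary numbers is NP-hard, and it is W[2]-hard in $k$.*
2. *For fixed $k$ and $G$, a CNF formula $\varphi$ with $v$ variables can be turned into an equivalent instance of dimension $k$ with $\Lambda\le2^{v(1/k+3/G)}|\varphi|^{O(1)}$, in time of the same order.*

*Proof:* We start from variables $x_1,\dots,x_G\in\{0,\dots,P-1\}$ and $\lambda\ge1$ constraints. A constraint is a set of pairs $(g,a)$, and it is satisfied if $x_g=a$ for one of its pairs.

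We first build classes of integers written in mixed radix. Each $g$ has a *count* field of radix $3\lambda$ and a *sum* field of radix $3\lambda P$. One *square* field lies above all of these. The *code* of $(g,a)$ has $1$ in the count field of $g$, $a$ in its sum field, and $a^2$ in the square field. There are $\nu=\lambda+G\lambda+G$ classes:

- For each constraint, one class contains the codes of its pairs.
- For each $g$, there are $\lambda$ classes, each containing $0$ and all codes of pairs $(g,a)$.
- For each $g$, one class contains, for each value $x_g$, the integer with $\lambda(P-x_g)$ in the sum field of $g$ and $\lambda(P^2-x_g^2)$ in the square field.

The target $T$ has $\lambda$ in every count field, $\lambda P$ in every sum field, and $G\lambda P^2$ in the square field. Hence $T\le2G\lambda P^2(9\lambda^2P)^G$.

No selection causes a carry between fields. If a selection sums to $T$, then for each $g$ it contains exactly $\lambda$ codes $(g,a)$, and their values $a$ have mean $x_g$. The square field then gives $\sum(a-x_g)^2=0$, summed over all selected codes. So every selected code agrees with $x$, and $x$ satisfies all constraints. Conversely, given a satisfying $x$, we select a satisfied pair from each constraint and bring every count up to $\lambda$ with classes of the second kind.

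Next let $X=\lfloor T^{1/k}\rfloor+1$. Discard the integers above $T$ and replace the others by their vectors of $k$ digits in base $X$. For each $j<k$, add a class containing, for $0\le c\le\nu$, the vector with $(\nu-c)X$ in coordinate $j$ and $c$ in coordinate $j+1$. Let $z^*$ be the digit vector of $T$ with $\nu X$ added to every coordinate below $k$. The coordinate equations are exactly those of addition with carries $c$, so the instance is equivalent. It has $\Lambda=O(k^2\nu^2GPX)$.

For NP-hardness, take a CNF formula with $P=2$ and $k=\lceil\log_2T\rceil+1$, so that $X=2$. For W[2]-hardness, take Dominating Set [14] with solution size $G$, let $P=\lambda$ be the number of vertices, and put $k=G$. In both cases $\Lambda$ is polynomial. For part 2, divide the variables of $\varphi$ into $G$ groups, put $P=2^{\lceil v/G\rceil}$, and make one constraint for each clause. □

Both reductions from Choice Sum will use
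$$K=M^2\Lambda,\qquad w(z)=\sum_{j=1}^k z_jK^{j-1}.$$
A sum of $n$ vectors, each at most $z^*$ in every coordinate, has entries below $K$. On such sums $w$ is strictly increasing.

Both reductions also use a constant arrival $r_t=r$, and we write $\Gamma=B-r$. We call $y_t-r$ the *slack* and $s_t-r$ the *excess* of picture $t$. By (1), each picture subtracts its excess from the slack. The result must be nonnegative and is truncated at $\Gamma$.

## 4 CBR Analysis and Algorithms

We begin with the intuition behind the algorithm. An allocation of the first $t$ pictures that costs too little must underflow. One that costs very much is wasteful, because a cheaper allocation already leaves the buffer full. The buffer constraints can therefore be replaced by a corridor for the *cost* of each prefix.

A lexicographic corridor has a useful property. Once the high coordinates of a prefix cost lie strictly inside it, the lower coordinates are unconstrained at that time. We can thus build an allocation one coordinate at a time, remembering only the times at which the high coordinates touch the boundary.

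### 4.1 Analysis

In Sections 4.1 and 4.2 we allow stuffing and assume that a legal allocation exists.

A *relaxed choice* for picture $t$ is a set $J$ consisting of an initial portion, possibly empty, of each run. Its cost is the indicator vector of $J$, and its size is $f_t(1)-\sum_{\ell\in J}\delta_{t,\ell}$. Index $q$ corresponds to $J=\{1,\dots,q-1\}$.

**Lemma 4.1** *Replacing a relaxed choice $J$ by the index $|J|+1$ increases neither cost nor size.*

*Proof:* Suppose that the least element $\ell$ missing from $J$ is smaller than the greatest element $\ell'$ of $J$. They lie in different runs, so $\delta_{t,\ell}\ge\delta_{t,\ell'}$. Exchanging $\ell'$ for $\ell$ gives a relaxed choice of smaller cost and no greater size. Repeat until $J$ is an initial interval. □

Smaller sizes preserve legality, so from now on allocations may use relaxed choices.

An allocation of pictures $1,\dots,t$ is *admissible* if it does not underflow before picture $t$. Its *value* is $y_{t-1}-s_t+r_t$. It is legal if its value is at least $r_t$. It also leaves the buffer full if its value is at least $B$.

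Let $\mathrm{Bot}^t$ be a legal allocation of pictures $1,\dots,t$ of least cost and, subject to that, of greatest value. Let $\mathrm{Top}^t$ be one of least cost that leaves the buffer full. Denote their costs by $\mathrm{lo}_t$ and $\mathrm{hi}_t$. If $\mathrm{Top}^t$ does not exist, we regard $\mathrm{hi}_t$ and its truncations, defined below, as infinite.

We call these allocations the *marks* at time $t$. The empty allocation is the only mark at time 0. Two marks of equal time and cost both leave the buffer full, so time and cost determine the fullness of a mark.

**Definition 4.1** A *segment* ending at $t$ consists of a mark at some time $i<t$ and choices for pictures $i+1,\dots,t$, whose cumulative costs $C_h$, including the cost of the mark, satisfy
$$\mathrm{lo}_h<C_h<\mathrm{hi}_h\qquad\text{for } i<h<t .$$
Its cost is $C_t$. Its value is the fullness left by the mark plus $\sum_{h=i+1}^t(r_h-s_h)$.

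The definition imposes no buffer constraint on the new pictures. The next lemma shows that none is needed. We say that one object *dominates* another if its cost is no greater and its value is no smaller.

**Lemma 4.2**

1. *Every segment ending at $t$ is dominated by an admissible allocation of pictures $1,\dots,t$.*
2. *Every admissible allocation of pictures $1,\dots,t$ is dominated by a segment ending at $t$.*

*Proof:* We prove each part by induction on $t$.

*Part 1.* A segment that starts at time $t-1$ is itself an admissible allocation of the same value. Otherwise, remove its last picture. This leaves a segment of some value $y'$ and some cost $C'$ with $\mathrm{lo}_{t-1}<C'<\mathrm{hi}_{t-1}$. By induction, an admissible allocation $x$ dominates it.

If $x$ is not legal, then $y'<r_{t-1}$. In that case $\mathrm{Bot}^{t-1}$ also dominates the shortened segment, and we use it as $x$. Now $x$ is legal and costs less than $\mathrm{hi}_{t-1}$, so its value is below $B$. Its fullness therefore equals its value, which is at least $y'$. Append the removed choice to $x$.

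*Part 2.* The case $t=1$ is immediate. For $t>1$, the first $t-1$ choices form a legal allocation, of value $y''$ say. By induction it is dominated by a segment $\sigma$ of some cost $C'$. By part 1, $\sigma$ is dominated by an admissible allocation, which is legal because its value is at least $y''$. Hence $C'\ge\mathrm{lo}_{t-1}$, and if equality holds then $\mathrm{Bot}^{t-1}$ has value at least $y''$.

If $C'\ge\mathrm{hi}_{t-1}$, start a new segment from $\mathrm{Top}^{t-1}$. Otherwise, if $C'=\mathrm{lo}_{t-1}$, start one from $\mathrm{Bot}^{t-1}$. In the remaining case, continue $\sigma$. Each case enters picture $t$ with cost at most $C'$ and with at least $\min\{B,y''\}$ bits. Append the given choice for picture $t$. □

Consequently, $\mathrm{lo}_t$ and $\mathrm{hi}_t$ are the least costs of segments ending at $t$ with value at least $r_t$ and $B$, respectively. The proof of part 1 turns a segment of that cost and of greatest value into the corresponding mark.

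### 4.2 CBR Allocation Algorithm

#### 4.2.1 Decomposing a Segment

For $1\le\ell\le m+1$, let the *truncation* $[C]_\ell$ be $C$ with its coordinates below $\ell$ set to zero. We say that $C$ is *$\ell$-inside* at time $h$ if
$$[\mathrm{lo}_h]_\ell<[C]_\ell<[\mathrm{hi}_h]_\ell .$$
No vector is $(m+1)$-inside, and a vector that is $(\ell+1)$-inside is $\ell$-inside. If $C$ is $\ell$-inside but not $(\ell+1)$-inside, then $[C]_{\ell+1}$ equals $[\mathrm{lo}_h]_{\ell+1}$ or $[\mathrm{hi}_h]_{\ell+1}$.

An *$\ell$-node* is a pair $(i,[C]_\ell)$, where $C$ is the cost of a mark at time $i$. Let $a=(i,A)$ be an $\ell$-node. Given portions of some runs in the pictures after $i$, let $C_h$ be $A$ plus the cost of the portions in pictures $i+1,\dots,h$. The *gain* of the portions is the sum of the gains that they contain.

An *$\ell$-arc* from $a$ to a time $t>i$ chooses a portion of every run of height at least $\ell$ in pictures $i+1,\dots,t$, so that $C_h$ is $\ell$-inside for $i<h<t$. Let $D_\ell(a,t,C)$ be the greatest gain of such an arc with $C_t=C$, or $-\infty$ if there is none. The 1-arcs are exactly the segments. The only finite values of $D_{m+1}$ are $D_{m+1}((t-1,0),t,0)=0$.

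Let $b=(j,A')$ be an $(\ell+1)$-node with $i\le j\le t$. A *stem* from $a$ through $b$ to $t$ chooses a portion of

- every run of height at least $\ell$ in pictures $i+1,\dots,j$, and
- every run of height exactly $\ell$ in pictures $j+1,\dots,t$,

so that $C_h$ is $\ell$-inside for $i<h\le j$ and $[C_j]_{\ell+1}=A'$. Let $E_\ell(a,b,t,V)$ be the greatest gain of a stem with $C_t=A'+V$.

Suppose that all tables have span at most $d$. In a finite entry, $C$ vanishes in the coordinates up to $\ell-d$, and $V$ vanishes outside coordinates $\ell-d+1,\dots,\ell$. All coordinates lie between $0$ and $N$.

**Lemma 4.3** *With $b$ ranging over the $(\ell+1)$-nodes at times $i,\dots,t-1$,*
$$D_\ell(a,t,C)=\max_{b,V}\;\bigl\{E_\ell(a,b,t,V)+D_{\ell+1}(b,t,C-V)\bigr\}.\tag{2}$$

*Proof:* Given an $\ell$-arc, let $j$ be the last time strictly between $i$ and $t$ at which $C_j$ is not $(\ell+1)$-inside. If there is none, let $j=i$. In either case $b=(j,[C_j]_{\ell+1})$ is an $(\ell+1)$-node. Runs of height $\ell$ do not affect the coordinates above $\ell$. So the portions of runs of greater height in pictures $j+1,\dots,t$ form an $(\ell+1)$-arc from $b$. The remaining portions form a stem.

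Conversely, take the union of a stem through $b$ and an $(\ell+1)$-arc from $b$. Its cumulative costs are $\ell$-inside for $i<h\le j$. For $j<h<t$ they agree with those of the arc above coordinate $\ell$, so they are $(\ell+1)$-inside. The union is therefore an $\ell$-arc.

In both directions the gains add. If the stem ends at $A'+V$ and the $(\ell+1)$-arc ends at $C'$, then their union ends at $C'+V$. □

The stems obey three rules that follow directly from their definition.

- **(S1)** If $t=j=i$, the entry is $0$ when $A=A'+V$, and $-\infty$ otherwise.
- **(S2)** If $t=j>i$, the entry is $D_\ell(a,j,A'+V)$ when $A'+V$ is $\ell$-inside at $j$, and $-\infty$ otherwise.
- **(S3)** If $t>j$, the entry is the maximum of $E_\ell(a,b,t-1,V-\mathrm{cost}(J))+\mathrm{gain}(J)$ over the initial portions $J$ of the run of height $\ell$ in picture $t$. If there is no such run, $J$ is empty.

#### 4.2.2 DP Algorithm

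We cannot tabulate $D_\ell$ for every $C$, so we compute only the entries that lead to a mark. We initialize the stems at time 0 by (S1). Then, for $t=1,\dots,N$, we do the following.

1. Extend all stems to time $t$ by (S3).
2. For each 1-node $a$ at a time $i<t$, let $R_1(a)$ be the fullness of its mark plus $\sum_{h=i+1}^t(r_h-f_h(1))$. For $\ell=1,\dots,m$, compute
$$R_{\ell+1}(b)=\max_{a,V}\{E_\ell(a,b,t,V)+R_\ell(a)\}.$$
3. For each threshold $\theta\in\{r_t,B\}$, start with $A=0$ and repeat the following for $\ell=m,\dots,1$. Use (2) to compute $D_\ell(a,t,C)$ for all $a$ and all $C$ with $[C]_{\ell+1}=A$. Among these, find the least $[C]_\ell$ for which $D_\ell(a,t,C)+R_\ell(a)\ge\theta$ for some $a$, and make it the new $A$. If there is none when $\ell=m$, the mark does not exist.
4. For each final $A$, trace back a segment of cost $A$ and greatest value, and convert it to a mark by Lemma 4.2.
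5. Create the stems through the new nodes by (S1) and (S2). Step 3 has computed every entry that (S2) needs.

Finally, we apply Lemma 4.1 to $\mathrm{Bot}^N$.

#### 4.2.3 Correctness of DP Algorithm

We claim that
$$\max\{D_\ell(a,t,C)+R_\ell(a)\;:\;a\text{ an $\ell$-node},\ [C]_\ell=A\}\tag{3}$$
is the greatest value of a segment ending at $t$ whose cost $C$ has $[C]_\ell=A$.

For $\ell=1$ this is the definition of a segment and its value. To pass to $\ell+1$, substitute the definition of $R_{\ell+1}$ and apply (2). Adding $V$ does not change the coordinates above $\ell$. So (3) at level $\ell+1$ equals the maximum of $D_\ell(a,t,C)+R_\ell(a)$ over all $a$ and all $C$ with $[C]_{\ell+1}=A$. The claim follows by induction.

Step 3 therefore always chooses the least next coordinate that can be completed to a segment of value at least $\theta$. By Lemma 4.2, it finds $\mathrm{lo}_t$ and $\mathrm{hi}_t$.

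#### 4.2.4 Time and Space Complexity

Fix $d$. For each $t$ and $\ell$ there are $O(N^2)$ pairs $(a,b)$ and $O(N^d)$ vectors $V$. In Step 3, the vector $C-V$ has at most $d-1$ undetermined coordinates. Each pair $(t,\ell)$ thus takes $O(N^{2d+1})$ operations. The test in (S2) is a comparison in coordinate $\ell$, once we record which marks $b$ agrees with. Tracing back a segment takes $O(N)$ steps per coordinate. The stems dominate the storage.

**Theorem 4.1** *For fixed $d$, an optimal CBR allocation with stuffing for tables of span at most $d$ can be computed with $O(MN^{2d+2})$ operations and $O(MN^{d+3})$ space. For convex tables, $O(MN^4)$ operations suffice. Picture sizes and buffer levels are only added, subtracted, and compared.*

### 4.3 Lower Bounds

We now show that one ascent per table is enough to make the problem hard. The construction uses the two coarsest quantizers to select one vector from each class. The cost then bounds the sum of the selected vectors from above, and the buffer bounds it from below.

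**Lemma 4.4** *An instance of Choice Sum can be turned in polynomial time into a CBR problem and a vector $C^*$, with $M=k+3$, $N=O(\Lambda)$, $B=O(M\Lambda^2K^k)$, and at most one ascent per table. With or without stuffing, a legal allocation exists, and the optimal cost is at most $C^*$ if and only if the instance has a solution.*

*Proof:* Put
$$S=2M\Lambda,\quad \Omega=SK^k,\quad H=2\Omega,\quad \Gamma=(\Lambda+2)H,\quad r=2\Gamma .$$
The initial slack is $0$, and $B_{\rm tgt}=Nr$.

*Pictures.* Each picture has a *base* index $j$. Each step below $j$ adds $B+1$ bits to its size, so no legal allocation goes below the base.

A *rigid* picture has base $M$ and a prescribed excess there. Rigid pictures add a constant to the cost, which we ignore. A *cap* at $c$ is a pair of rigid pictures with excesses $-(\Gamma-c)$ and $\Gamma-c$. With stuffing, it changes a slack $x$ to $\min\{x,c\}$. It needs no stuffing if $x\le c$.

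A *switch* $(j,j',g)$ has base $j$. Its excess at index $q$ is $-(q-j)$ for $j\le q<j'$, and $-g-(q-j')$ for $q\ge j'$. In the latter case we say that it is *raised*. We always have $g\ge M$, so the table is strictly decreasing, and it has at most one ascent. We call the terms $q-j$ and $q-j'$ *incidental* savings. There will be at most $2\Lambda$ switches, so the incidental savings total less than $S$.

*Construction.* Add one *spare* option to each class. Its vector is $z^*$ in the first class and $0$ in the others. Let $h_i=|Z_i|+1$. Gadget $i$ has one *cell* for each of its $h_i$ options, followed by a rigid picture of excess $H$. The cell of an option with vector $z$ consists of

1. a *selector*, which is a switch $(1,\,M,\,(p+1)H+Sw(z))$;
2. a *group* of $p$ switches $(\,\cdot\,,M-1,H)$, of which $z_j$ have base $j+1$ for each $1\le j\le k$, while the others have base 1;
3. a rigid picture of excess $pH$, and then a cap at $H+\Omega$.

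In the group of a spare option, one more switch has base 2 instead of base 1. After the $n$ gadgets come a rigid picture of excess $Sw(z^*)$ and a cap at $0$. All sizes are positive.

Write $c(z)=\sum_jz_ju(j+1)$. This map is linear and strictly increasing, and its two highest coordinates vanish. Put
$$C^*=\sum_i\bigl(u(M)+(h_i-1)p\,u(M-1)\bigr)+c(z^*).$$

*From a solution to an allocation.* In each gadget, raise the selector of the chosen option and the groups of all other options, each to its index $j'$. Leave all other pictures at their bases.

The chosen cell adds $H+Sw(z)$ to the slack, and the other cells add nothing. So the gadget adds $Sw(z)$. The slack between gadgets is at most $Sw(z^*)<\Omega$. Outside the caps it never exceeds $(p+1)H+\Omega\le\Gamma$, and no cap truncates it. The allocation is legal without stuffing and has cost $C^*$. Choosing all the spare options gives a legal allocation in the same way, whether or not the instance has a solution.

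*From an allocation to a solution.* It suffices to consider an allocation that is legal with stuffing and has cost at most $C^*$. Because of the caps, every gadget starts with slack at most $\Omega$. Apart from incidental savings, a cell with an unraised selector and $\rho$ raised switches changes the slack by at most $-(p-\rho)H$.

Since $\Omega+S\le H$, the last picture of a gadget underflows unless some selector is raised. So each gadget has a switch at index $M$. The highest coordinate of $C^*$ is $n$, so each has exactly one, and it is a selector. Call its option *chosen*.

Every group before the chosen cell is fully raised, since otherwise its own cell underflows. The slack after the chosen cell is at most $H+\Omega$. So every later group is fully raised too, since otherwise less than $H$ remains for the last picture of the gadget. These groups and the selectors exhaust the second highest coordinate of $C^*$. Hence no switch in a chosen group is raised.

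Let $z$ be the sum of the chosen vectors. The slack after the last gadget is less than $Sw(z)+S$ and must be at least $Sw(z^*)$. Thus $z\ge z^*$. On the other hand, the chosen groups cost at least $c(z)$, and strictly more if a spare is chosen. The bound $C^*$ allows them at most $c(z^*)$. So $z=z^*$ and no spare is chosen. □

**Theorem 4.2** *The following hold for CBR allocation, with or without stuffing, on tables with at most one ascent each.*

1. *The decision problem is NP-complete, and it is W[2]-hard in $M$.*
2. *Under the CNF hypothesis, for no $M\ge5$ and $\varepsilon>0$ can it be solved in $O(N^{M-3-\varepsilon})$ time.*
3. *Under the CNF hypothesis, for all $\gamma>\varepsilon>0$ there is an $M$ for which optimal allocations cannot be computed in $O(N^{1+\gamma-\varepsilon})$ time on problems with $B\le N^\gamma$.*

*Proof:* Membership in NP is clear, and the rest of part 1 follows from Lemmas 3.1 and 4.4.

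For fixed $M$, the construction of Lemma 4.4 takes time linear in $\Lambda$, up to logarithmic factors. For part 2, let $k=M-3\ge2$, and assume without loss of generality that $\varepsilon<1$. Such an algorithm would decide satisfiability in time $2^{v(k-\varepsilon)(1/k+3/G)}|\varphi|^{O(1)}$. For large $G$, the coefficient of $v$ is below 1.

For part 3, enumerate the assignments to $\lceil v/(1+\gamma)\rceil$ of the variables. Each leaves a formula with $v'\le\gamma v/(1+\gamma)$ variables. Apply Lemma 3.1 to each of these with $G=k^2$, and then apply Lemma 4.4. That construction remains valid if $\Lambda$ is replaced by a larger number, so we use the common bound
$$\Lambda=2^{v'(1+3/k)/k}|\varphi|^{O(1)}.$$

Concatenate the resulting blocks. Every legal allocation starts and ends each block with slack $0$. An optimal allocation is therefore optimal on each block, and it reveals which of the formulas are satisfiable.

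We have $B\le2^{v'(1+O(1/k))}|\varphi|^{O(1)}$. If necessary, append rigid pictures of excess $0$ until $B\le N^\gamma$. Then
$$N\le2^{(1+O(1/k))\,v/(1+\gamma)}|\varphi|^{O(1)},$$
where the constant in $O(1/k)$ depends only on $\gamma$. For large $k$, a running time of $O(N^{1+\gamma-\varepsilon})$ contradicts the hypothesis. □

Part 3 shows that the product $BN$ in the bound of [1] cannot be replaced by $(BN)^{1-\varepsilon}$, whatever the dependence on $M$. Since every table has span at most $M-1$, part 1 gives W[2]-hardness in $d$. For the same reason, part 2 shows that for $d\ge4$ the exponent $2d+2$ in Theorem 4.1 cannot be lowered below $d-2$.

## 5 VBR Analysis and Algorithms

In VBR operation, bits saved on one scene can be spent on a distant scene even if the buffer fills in between. The budget thus carries information along the sequence, which leaves the buffer free to perform a separate test within each scene. We show that this makes the problem hard with no ascents at all.

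### 5.1 Analysis

Fix an instance of Choice Sum and put
$$M=k+2,\quad L=M!,\quad \tau=LK^k,\quad \Delta=M\tau,\quad \Gamma=(M+2)\tau,\quad r=M\Gamma .$$
Every picture has a table $\alpha/q+\beta$ with $\alpha$ a positive multiple of $L$, so its sizes are integers. We specify $\beta$ by giving the excess at a *reference index*. The *saving* of a picture is its size at the reference index minus its actual size.

A *light picture of type $j$*, for $1\le j\le k$, has $\alpha=Lj(j+1)K^{j-1}$ and reference index $j$. At index $j+1$ it saves exactly $LK^{j-1}$. At every index it saves less than $LMK^{j-1}$.

We build one gadget for each class. List the numbers $Lw(z)$ for the vectors of the class as $\theta_1\le\dots\le\theta_h$. They are less than $\tau$, and we put $\theta_{h+1}=\tau$. The gadget consists of the following pictures.

1. A *bank* of $p$ light pictures of each type. The first picture of the bank has reference excess $\tau$, the last has $\Gamma-\tau+\theta_1$, and the others have $0$.
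2. *Heavy* pictures $F_1,\dots,F_h$. Picture $F_o$ has $\alpha=M(M-1)(\Delta+\theta_o)$, reference index $M-1$, and reference excess $\theta_{o+1}-\theta_o$.
3. One more light picture of type 1, with reference excess $-\Gamma$. It refills the buffer.

The choice of $r$ makes every $\beta$ nonnegative. At index $M$, picture $F_o$ saves $\Delta+\theta_o<\Delta+\tau$. At any index below $M-1$, it loses at least $\Delta M/(M-2)>\Delta+2\tau$.

There are at most $k\Lambda$ light pictures in all, so any set of them saves less than $\tau$. Let $q^*$ assign index $j+1$ to $z_j^*$ light pictures of type $j$, and index $j$ to the rest of that type. It saves $Lw(z^*)$ bits.

**Lemma 5.1** *An assignment $q$ to the light pictures that costs no more than $q^*$ saves at most $Lw(z^*)$ bits.*

*Proof:* List the light pictures by decreasing type, in such a way that $q^*$ is nonincreasing. Sorting $q$ into nonincreasing order preserves its cost. It does not reduce its saving, because it pairs larger $\alpha$ with smaller $1/q$. So we may assume that $q$ is sorted and differs from $q^*$.

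At the first difference, $q$ has the smaller index. Let that picture have type $j$. Relative to $q^*$, it loses at least $LK^{j-1}$ bits. Its index under $q$ is at most $j$, so no later picture of type $j$ gains anything. The pictures of lower type together gain less than $k\Lambda\cdot LMK^{j-2}<LK^{j-1}$. □

Let $B_0$ be the total size of all pictures at their reference indices. Put
$$B_{\rm tgt}=B_0-n\Delta-2Lw(z^*),\qquad C^*=\sum_i\bigl(u(M)+(|Z_i|-1)u(M-1)\bigr)+\mathrm{cost}(q^*).$$

**Lemma 5.2** *This VBR problem has a legal allocation of cost at most $C^*$ if and only if the instance of Choice Sum has a solution.*

*Proof:* Suppose first that there is a solution. Consider a gadget whose chosen vector $z$ has $Lw(z)=\theta_o$. For each $j$, give index $j+1$ to $z_j$ bank pictures of type $j$. Give index $M$ to $F_o$, and leave the other pictures at their reference indices.

The gadget starts with slack $\Gamma$. The slack stays in $[\Gamma-\tau,\Gamma]$ until the last bank picture, which leaves $\theta_o-\theta_1\ge0$. After $F_{o'}$ the slack is $\theta_o-\theta_{o'+1}\ge0$ if $o'<o$. If $o'\ge o$, it is $\Delta+2\theta_o-\theta_{o'+1}$, which lies in $[0,\Gamma]$. The last picture refills the buffer. The whole allocation has cost $C^*$ and uses exactly $B_{\rm tgt}$ bits.

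Conversely, consider a legal allocation of cost at most $C^*$. Let $\sigma_i<\tau$ be the total saving of the light pictures in gadget $i$. The refilling picture has reference index 1, so its saving is nonnegative and the bank saves at most $\sigma_i$. Since there is no underflow, for $0\le o\le h$ we have
$$\sigma_i-\theta_{o+1}+(\text{saving of }F_1,\dots,F_o)\ge0.\tag{4}$$

With $o=h$, this shows that the heavy pictures of the gadget have a positive total saving. So one of them has index $M$. The highest coordinate of $C^*$ is $n$, so each gadget has exactly one such picture. Write its saving as $\Delta+\theta^{(i)}$. No heavy picture has an index below $M-1$, since the total saving of the heavy pictures in its gadget would then be negative. Applying (4) just before the picture of index $M$ gives
$$\theta^{(i)}\le\sigma_i.\tag{5}$$

The heavy pictures account for exactly the first term of $C^*$. The light pictures therefore cost no more than $q^*$, and Lemma 5.1 gives
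$$\sum_i\sigma_i\le Lw(z^*).\tag{6}$$
Finally, the budget requires
$$\sum_i\bigl(\sigma_i+\theta^{(i)}\bigr)\ge2Lw(z^*).\tag{7}$$
By (5) and (6), $\sum_i\theta^{(i)}\le Lw(z^*)$. By (6) and (7), the reverse inequality holds. So the corresponding vectors sum to $z^*$. □

**Theorem 5.1** *The following hold for VBR allocation with tables $f_t(q)=\alpha_t/q+\beta_t$, where $\alpha_t>0$, $\beta_t\ge0$, and $q\in\{1,\dots,M\}$.*

1. *The decision problem is NP-complete, and it is W[2]-hard in $M$.*
2. *Under the CNF hypothesis, for fixed $M\ge4$ it cannot be solved in $O(N^aU^b)$ time for any $a,b\ge0$ with $a/(M-2)+b<1$.*

*Proof:* The construction has $O(k\Lambda)$ pictures and numbers of polynomial length. Part 1 therefore follows from Lemmas 3.1 and 5.2.

For fixed $k=M-2\ge2$, we have $N=O(\Lambda)$ and $U=O(\Lambda^k)$. An algorithm as in part 2 would solve Choice Sum in $O(\Lambda^{k-\varepsilon})$ time for some $\varepsilon>0$. Lemma 3.1 with large $G$ then contradicts the hypothesis. □

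The allocation built from a solution meets the budget exactly. So the theorem also holds if legality requires $\sum_ts_t=B_{\rm tgt}$, as it does in [1].

### 5.2 VBR Allocation Algorithm

We now show that, for convex tables, Theorem 5.1 is nearly tight at both ends of its range. We cut the sequence wherever the buffer is full and describe each piece by the stems of Section 4.2.

**Theorem 5.2** *For convex tables, an optimal VBR allocation can be computed with $O(M(N+1)^{M+4})$ operations. It can also be computed with $O(M^2N^6U)$ operations.*

*Proof:* By Lemma 4.1 we may use relaxed choices. We assume that a legal allocation exists, which is tested by giving every picture index $M$. For each $i<N$, run the CBR algorithm on pictures $i+1,\dots,N$, starting with a full buffer and ignoring the budget. Marks and segments below refer to this execution.

For each $t>i$, form a layered graph whose layer $\ell$ consists of the $\ell$-nodes at times before $t$. Its source is $(t-1,0)$ in layer $m+1$. Each finite entry $E_\ell(a,b,t,V)$ gives an edge from $b$ to $a$, with cost $V$ and with that entry as its weight. Each 1-node $a$ has an edge to a sink, with cost $0$ and weight $R_1(a)$.

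By Lemma 4.3, every source-to-sink path describes a segment whose cost and value are the cost and weight of the path. Moreover, every segment is matched by a path of the same cost and no smaller weight.

Keep only the paths of cost at least $\mathrm{hi}_t$ if $t<N$, and at least $\mathrm{lo}_N$ if $t=N$. Since $d=1$, a path reads the coordinates of its cost from highest to lowest. The restriction therefore needs only two copies of each vertex, recording whether the cost so far equals or exceeds the bound.

Join these graphs into one acyclic graph with hubs $0,\dots,N$, using the graph for $(i,t)$ to lead from hub $i$ to hub $t$. A passage of weight $y$ through that graph is given the *length*
$$B+\sum_{h=i+1}^tr_h-y,$$
which is a sum of edge terms. We claim that the optimal cost is the least cost of a path from hub $0$ to hub $N$ of length at most $B_{\rm tgt}$.

Given a legal allocation, cut it after each picture that leaves the buffer full. Within a piece nothing is truncated before the last picture. So a piece of value $y$ uses exactly $B+\sum r_h-y$ bits. By part 2 of Lemma 4.2, a segment dominates the piece. By part 1, the cost of that segment satisfies the restriction. We obtain a path whose cost and length are at most the cost and total size of the allocation.

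Conversely, take a passage of cost $C$ and weight $y$. Part 1 of Lemma 4.2 gives an admissible allocation of the piece with cost at most $C$ and value at least $y$. If $t<N$ and its value is below $B$, replace it by $\mathrm{Top}^t$. If $t=N$ and it underflows, replace it by $\mathrm{Bot}^N$. Either replacement raises the value and, by the restriction, keeps the cost at most $C$. The piece now has no underflow, ends with a full buffer if $t<N$, and uses at most $B+\sum r_h-y$ bits. Concatenating the pieces proves the claim.

Each of the $O(N^2)$ layered graphs has $O(MN^3)$ edges, for a total of $O(MN^5)$. Storing at each vertex the least length for each of the $(N+1)^{M-1}$ costs gives the first bound. Partial lengths are integers of magnitude $O(NU)$. Storing the least cost for each length, at $O(M)$ operations per comparison, gives the second. □

### 5.3 Discussion

It is observed in [1] that, with continuous quantizers, optimal VBR allocation is no harder than optimal CBR allocation. Unless $\mathrm P=\mathrm{NP}$, this does not carry over to discrete quantizers when stuffing is allowed. On the hyperbolic model with the scale $1,\dots,M$, CBR allocation is strongly polynomial and VBR allocation is NP-hard. The two problems share recurrence (1), so the difference is due entirely to the budget.

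The hard instances use pictures of widely different complexity, and they do not rule out fast approximate methods. We leave open whether the exponent 4 for convex CBR allocation can be lowered, and where the exponent for convex VBR allocation lies between $M-2$ and $M+4$.

## 6 Extension to Scheduling with Priority Classes

In Sections 4.1 and 4.2, only Lemma 4.1 uses the order of the gains. The algorithm finds an optimal relaxed allocation for arbitrary nonnegative gains. This has a consequence outside video coding.

**Corollary 6.1** *Suppose that $n$ jobs with arbitrary processing times and due dates are divided into $m$ priority classes. With $O(mn^4)$ operations we can find a one-machine schedule that minimizes the number of tardy jobs in the highest class, then the number in the next class, and so on.*

*Proof:* Sort the due dates as $d_1\le\dots\le d_n$. A set of jobs can be completed on time if and only if, for every $t$, its members among the first $t$ jobs have total processing time at most $d_t$.

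Put $y_0=d_1$, $B=d_n$, $r_t=d_{t+1}-d_t$ for $t<n$, and $r_n=0$. Let $f_t(1)$ be the processing time of job $t$. Give job $t$ a gain equal to its processing time in the coordinate of its class, and gain $0$ in the others. Make every coordinate a separate run. An optimal relaxed allocation never selects a gain of $0$, and (1) says exactly that the jobs with no selected gain can be completed on time. □

This contrasts with the case of $m$ arbitrary weights, where the algorithm of [9] takes $O(n^{m+1})$ time and the problem is W[1]-hard in $m$ [10].

## References

[1] D. T. Hoang, E. L. Linzer, and J. S. Vitter, "A novel lexicographic framework for MPEG rate control", manuscript. See also "Lexicographic bit allocation for MPEG video", *Journal of Visual Communication and Image Representation*, vol. 8, 1997.

[2] A. Ortega, K. Ramchandran, and M. Vetterli, "Optimal trellis-based buffered compression and fast approximations", *IEEE Transactions on Image Processing*, vol. 3, 1994.

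[3] G. M. Schuster, G. Melnikov, and A. K. Katsaggelos, "A review of the minimum maximum criterion for optimal bit allocation among dependent quantizers", *IEEE Transactions on Multimedia*, vol. 1, 1999.

[4] T. Vidal, D. Gribel, and P. Jaillet, "Separable convex optimization with nested lower and upper constraints", arXiv:1703.01484.

[5] M. H. H. Schoot Uiterkamp, M. E. T. Gerards, and J. L. Hurink, "On a reduction for a class of resource allocation problems", arXiv:2008.11829.

[6] J. M. Moore, "An $n$ job, one machine sequencing algorithm for minimizing the number of late jobs", *Management Science*, vol. 15, 1968.

[7] H. Kise, T. Ibaraki, and H. Mine, "A solvable case of the one-machine scheduling problem with ready and due times", *Operations Research*, vol. 26, 1978.

[8] J. M. Peha, "Heterogeneous-criteria scheduling: minimizing weighted number of tardy jobs and weighted completion time", *Computers & Operations Research*, vol. 22, 1995.

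[9] D. Hermelin, S. Karhi, M. Pinedo, and D. Shabtay, "New algorithms for minimizing the weighted number of tardy jobs on a single machine", *Annals of Operations Research*, vol. 298, 2021.

[10] K. Heeger and D. Hermelin, "Minimizing the weighted number of tardy jobs is W[1]-hard", arXiv:2401.01740.

[11] Y. Pochet and L. A. Wolsey, "Integer knapsack and flow covers with divisible coefficients: polyhedra, optimization and separation", *Discrete Applied Mathematics*, vol. 59, 1995.

[12] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, "SETH-based lower bounds for Subset Sum and Bicriteria Path", in *Proceedings SODA*, 2019.

[13] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression", *Proceedings of the National Academy of Sciences*, vol. 32, 1946.

[14] R. G. Downey and M. R. Fellows, "Fixed-parameter tractability and completeness I: basic results", *SIAM Journal on Computing*, vol. 24, 1995.

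[15] M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi, "After ETH: foundations of subexponential parameterized algorithms", arXiv:2612.03668.
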